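\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{{\it Proof.}}{\hspace*{\fill}$\Box$\par\vspace{4mm}}

\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\si}{\mathbin{\bullet}}

\begin{document}

\title{Superhedging in continuous time under partial information and short selling constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the seller of a contingent claim who trades in continuous time on the basis of an arbitrary subfiltration, and who may not sell some of the assets short. The prices are non-negative semimartingales which she need not observe, and the fully informed market is assumed to have a pricing measure. We prove that every non-negative claim with a finite price has a cheapest almost sure superhedge. The price is the supremum of the expectations of the claim under measures whose drift the seller cannot exploit, where the drift must be bounded relative to a sufficiently slow clock. One clock serves all claims if the seller observes some clock of the market, as she does for every It\^o semimartingale. For non-degenerate diffusions with a moment condition, the price is given by the measures with $L^q$ density which make the optional projection of the prices a mixed martingale and supermartingale. An example shows that this last formula, which is the one suggested by discrete time, can fail for a bounded martingale.
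\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper proves a superhedging theorem for a partially informed seller in continuous time. The seller of a claim $B$ looks for the least capital from which she can cover $B$ almost surely. Her strategy must be predictable in a filtration $(\mc{G}_t)$ contained in the market filtration $(\mc{F}_t)$, and some assets cannot be sold short. She may see the prices late, with noise, at certain dates only, or not at all. Dahl~\cite{Dahl} studies this problem in discrete time, and arrives at dual measures under which the optional projection of the prices is a martingale or a supermartingale, according to the asset. She ends by suggesting that the result should extend to continuous time, perhaps by discrete approximation.

Our main result is Theorem~\ref{thm:main}. It holds for non-negative semimartingale prices and every subfiltration, under the assumption that the \emph{fully informed} market has a pricing measure (Assumption~\ref{ass}). It states that an optimal hedge exists whenever the price is finite, and it gives an exact dual formula for the price. The dual measures are those under which the drift of the prices projects to zero on the seller's filtration, or to a decreasing process for assets that cannot be sold short. In addition, the drift must be bounded relative to a sufficiently slow clock. This bound is automatic under full information, and it cannot be omitted under partial information.

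The classical superhedging theorem comes from the optional decomposition, which depends on pasting strategies together along events of the market filtration. Our seller cannot do this. She cannot even stop when her own wealth reaches a given level. Instead, we let her use full information against a fee, dualize, and send the fee to infinity. To pass to the limit, we show that convex combinations of the strategies themselves converge almost everywhere, and that the limit strategy earns at least the limit of the gains. Almost everywhere convergence preserves both of the seller's constraints.

Under the same assumption, we also obtain the following.
\begin{itemize}
\item If the market has a $(\mc{G}_t)$-predictable clock, then a single dual set prices all claims (Theorem~\ref{thm:strong}). This covers all It\^o semimartingales, with or without jumps, however degenerate.
\item For non-degenerate diffusions with a moment condition, such as the Black--Scholes model, Dahl's formula with $L^q$ densities holds for every subfiltration (Corollary~\ref{cor:diffusion}).
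\item That formula is false in general, even for bounded prices and bounded densities (Example~\ref{ex}). It is weak duality that fails: the seller can hedge for strictly less than the dual value.
\end{itemize}

Under full information, the superhedging theorem is due to El Karoui and Quenez~\cite{EKQ}, Delbaen and Schachermayer~\cite{DS94} and Kramkov~\cite{Kramkov}. For short selling constraints, see F\"ollmer and Kramkov~\cite{FK} and Pulido~\cite{Pulido}. Partial information in discrete time is treated by Kabanov and Stricker~\cite{KS} and by Dahl~\cite{Dahl}, who builds on Pennanen and Perkki\"o~\cite{PP}. Schwab~\cite{Schwab} studies completeness in the finite case. For quadratic hedging under restricted information in continuous time, see Schweizer~\cite{Schweizer}.

The closest earlier result is that of Cuchiero, Klein and Teichmann~\cite[Theorems 4.4 and 4.6]{CKT}, which Dolinsky and Zouari~\cite{DZ} apply to delayed information. It allows more general prices than we do. However, the claim is there dominated by an element of an $L^p$-closure, and no hedging strategy is produced. Such a closure cannot always be removed, as the example of Acciaio, Larsson and Schachermayer~\cite{ALS} shows for semi-static trading. Corollary~\ref{cor:diffusion} identifies the price of~\cite{CKT} with the cost of an actual hedge in diffusion models, while Example~\ref{ex} shows that the two can differ.

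Several ingredients have precedents. The compactness principle of Delbaen and Schachermayer~\cite{DS99} yields an integrand, predictable in the full filtration, which dominates a limit of stochastic integrals. The splitting in our Lemma~\ref{lem:fatou} is in the spirit of that paper. Convergence of integrands in measure appears in Peng's monotonic limit theorem~\cite{Peng} for Brownian filtrations, and our estimate~\eqref{eq:close} is a stochastic version of the truncation argument of Boccardo and Murat~\cite{BM}. The projection $\Pi$ below, and the role of polyhedral constraints, are as in Czichowsky and Schweizer~\cite{CS}. Putting a price on an information constraint goes back to Rockafellar and Wets~\cite{RW}.

Section~\ref{sec:model} sets up the seller's problem and its dual, and proves four lemmas. Section~\ref{sec:main} contains the main theorem. Section~\ref{sec:strong} gives dual sets that do not depend on the claim, followed by the example. Section~\ref{sec:conclusions} lists what remains open, and Appendix~\ref{sec:appendix} states the standard results that we use.

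\section{Pricing in continuous time with partial information}
\label{sec:model}

Fix a horizon $T<\infty$ and a complete probability space with two filtrations $\mc{G}_t\subseteq\mc{F}_t$, $t\in[0,T]$. Both satisfy the usual conditions, and $\mc{F}_T=\mc{F}$. Predictability, stopping times and martingales refer to $(\mc{F}_t)$ unless we say otherwise. We write $\Sigma$ for the $(\mc{G}_t)$-predictable $\sigma$-algebra on $\Omega\times[0,T]$.

There is a bond with price $1$, and there are $N$ risky assets whose prices $S=(S^1,\dots,S^N)$ are non-negative c\`adl\`ag semimartingales. The assets in $I_1\subseteq\{1,\dots,N\}$ cannot be sold short, and $I_2$ is the complement of $I_1$. The permitted positions form the cone
\[
K:=\{h\in\mb{R}^N: h^i\ge0\mbox{ for }i\in I_1\}.
\]
The following assumption is in force throughout.

\begin{assumption}
\label{ass}
There is a probability measure $P$, equivalent to the given one, under which every $S^i$ is a supermartingale and $S^i$ is a local martingale for $i\in I_2$.
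\end{assumption}

For locally bounded prices and trivial $\mc{F}_0$, this is equivalent to no free lunch with vanishing risk for a fully informed trader with the same short selling constraints \cite[Theorem 3.9]{Pulido}. The seller's problem depends only on the null sets, so we work under $P$ and write $\E$ for its expectation.

A \emph{strategy} is a $K$-valued, predictable, $S$-integrable process $\phi$. Its gains are the vector stochastic integral $\phi\si S$, which starts at $0$. The strategy is \emph{admissible} if $\phi\si S$ is bounded below by a constant. Let $\mc{H}_{\mc{G}}$ be the set of $\Sigma$-measurable admissible strategies. A \emph{claim} is a non-negative random variable $B$, and its \emph{seller's price} is
\begin{equation}
\label{eq:primal}
\pi(B):=\inf\{v\in\mb{R}: v+(H\si S)_T\ge B\mbox{ a.s. for some }H\in\mc{H}_{\mc{G}}\},
\end{equation}
with $\inf\emptyset=\infty$. As in \cite{KS,CKT}, the bond account absorbs the cost of the trades. In~\cite{Dahl} the bond holding is also adapted to $(\mc{G}_t)$. The conventions agree when the seller observes the prices. When she does not, an adapted bond holding would forbid every trade whose cost is unknown to her.

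For a probability measure $Q$ and a $Q$-integrable $\mb{R}^N$-valued process $X$, consider the condition that, for all $t\le u$,
\begin{equation}
\label{eq:mixed}
\E_Q[X^i_u-X^i_t\,|\,\mc{G}_t]\le0\ \ (i\in I_1),\qquad
\E_Q[X^i_u-X^i_t\,|\,\mc{G}_t]=0\ \ (i\in I_2).
\end{equation}
The direct analogue of the dual set in \cite{Dahl} is the set $\bar{\mc{M}}$ of all $Q\ll P$ under which $S$ is integrable and satisfies~\eqref{eq:mixed}. We shall impose~\eqref{eq:mixed} on the drift of $S$, and also control the size of that drift.

A \emph{clock} is a bounded, increasing, c\`adl\`ag predictable process $\lambda$ with $\lambda_0=0$, such that $1_\Lambda\si S=0$ for every predictable set $\Lambda$ with $1_\Lambda\si\lambda=0$. Clocks always exist \cite[II.2.9]{JS}. For an It\^o semimartingale, $\lambda_t=t$ is a clock. If $\lambda$ is a clock and $\rho$ is predictable with values in $(0,1]$, then $\rho\si\lambda$ is again a clock, which we call \emph{slower} than $\lambda$.

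\begin{definition}
\label{def:dual}
For a clock $\lambda$, let $\mc{M}(\lambda)$ be the set of probability measures $Q\sim P$ under which $S$ is a special semimartingale whose canonical decomposition $S=S_0+M^Q+D^Q$ has the following properties.
\begin{enumerate}
\item[(a)] For some constant $n$, the processes $n\lambda-D^{Q,i}$, $1\le i\le N$, and $n\lambda+D^{Q,i}$, $i\in I_2$, are increasing.
\item[(b)] The drift $D^Q$ has $Q$-integrable variation and satisfies \eqref{eq:mixed}.
\end{enumerate}
Let $\mc{M}^\infty(\lambda)$ consist of those $Q\in\mc{M}(\lambda)$ for which $dQ/dP$ is bounded.
\end{definition}

We always have $P\in\mc{M}^\infty(\lambda)$. This is one reason for using the drift, since the optional projection of a strict local martingale need not even be a local martingale \cite{FP,BMP}. For true martingales the new measures are of the old kind:
\begin{equation}
\label{eq:inclusion}
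\mc{M}^\infty(\lambda)\subseteq\bar{\mc{M}}\quad\mbox{if $S^i$ is a $P$-martingale for each $i\in I_2$.}
\end{equation}
Indeed, let $Q\in\mc{M}^\infty(\lambda)$. Then $M^{Q,i}\ge-S^i_0-n\lambda$ is a $Q$-supermartingale. For $i\in I_2$ it is a $Q$-martingale, because $S^i$ is of class (D) under $Q$ and $D^{Q,i}$ is bounded.

\subsection{Four lemmas}
\label{sec:lemmas}

Fix a clock $\lambda$, and let $\mu$ be the finite measure $\mu(\Lambda):=\E[\int_0^T1_\Lambda\,d\lambda]$ on $\Omega\times[0,T]$. Write $S=S_0+M-A$ for the canonical decomposition under $P$. The components of $A$ are increasing and integrable, and they vanish for $i\in I_2$. There are predictable $a$, $c$ and $\nu$ such that
\[
dA=a\,d\lambda,\qquad d\langle M^c\rangle=c\,d\lambda,
\]
and the jump measure of $M$ has compensator $\nu_t(dx)\,d\lambda_t$. We choose versions such that, everywhere, $h\cdot a\ge0$ for $h\in K$, the matrix $c$ is positive semidefinite, and $\int|x|^2\wedge|x|\,\nu(dx)<\infty$. Put
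\[
\Phi(h):=|h\cdot a|+h\cdot ch+\int|h\cdot x|^2\wedge|h\cdot x|\,\nu(dx),\qquad h\in\mb{R}^N.
\]
This function is continuous in $h$. Let $\Pi$ be the orthogonal projection on the range of the predictable matrix $aa^\top+c+\int xx^\top(1+|x|)^{-1}\nu(dx)$. Then $\Phi(h)=\Phi(\Pi h)$, and $\Phi(h)=0$ if and only if $\Pi h=0$. Hence $\phi\si S$ depends only on the $\mu$-equivalence class of $\Pi\phi$.

For an integrable random variable $w\ge0$, let $w_t:=\E[w|\mc{F}_t]$, and let $\mc{A}(w)$ be the convex set of strategies $\phi$ with $(\phi\si S)_t\ge-w_t$ for all $t$. These strategies may use full information. Their gains are supermartingales by (A1) in the appendix.

\begin{lemma}
\label{lem:bounds}
Let $\phi\in\mc{A}(w)$. Then $X:=\phi\si M$ is a local martingale with $X_t\ge-w_t$, and $\int\phi\cdot a\,d\mu\le\E[w]$. The random variables $\sup_t|X_t|$ and $\int_0^T\Phi(\phi)\,d\lambda$ are bounded in probability, uniformly over $\phi\in\mc{A}(w)$. If $\phi'\in\mc{A}(w)$, $X':=\phi'\si M$ and $\eta>0$, then
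\begin{equation}
\label{eq:close}
\int1_{\{|X_--X'_-|\le\eta\}}\,(\phi-\phi')\cdot c(\phi-\phi')\,d\mu\le24\,\eta\,\E[w].
\end{equation}
\end{lemma}

\begin{proof}
By (A2), $\phi\si S=X-\phi\si A$, where $X$ is a local martingale and $\phi\si A$ is increasing. So $X_t\ge-w_t$, and localization gives $\E[(\phi\si A)_T]\le\E[w]$. As $X$ is a supermartingale, $\E|X_\tau|\le2\E[w]$ for every stopping time $\tau$. In particular, $P(\sup_t|X_t|>r)\le2\E[w]/r$.

Let $g(x):=\sqrt{\eta^2+x^2}-\eta$, a convex function with $0\le g(x)\le|x|$. Suppose that $Z=\psi\si M$ is a local martingale with $\E|Z_\tau|\le C$ for all $\tau$. It\^o's formula, localization and monotone convergence give
\begin{equation}
\label{eq:ito}
\int\Big(\tfrac12g''(Z_-)\,\psi\cdot c\psi+\int\tilde g(Z_-,\psi\cdot x)\,\nu(dx)\Big)d\mu\le C,
\end{equation}
where $\tilde g(z,y):=g(z+y)-g(z)-g'(z)y\ge0$. Since $g''\ge1/(3\eta)$ on $[-\eta,\eta]$, the choice $Z=X-X'$, $C=4\E[w]$ proves~\eqref{eq:close}.

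Next take $\eta=1$ and $Z=X$. For each $r$ there is $\epsilon_r>0$ such that $g''(z)\ge\epsilon_r$ and $\tilde g(z,y)\ge\epsilon_r(y^2\wedge|y|)$ for all $|z|\le r$ and all $y$. Thus $\int1_{\{|X_-|\le r\}}\Phi(\phi)\,d\mu$ has a bound depending only on $r$ and $\E[w]$. Together with the bound on $\sup_t|X_t|$, this finishes the proof.
\end{proof}

The integrands have no sign, so Koml\'os' lemma does not apply to them directly. We apply it to the integrals and recover the integrands from~\eqref{eq:close}.

\begin{lemma}
\label{lem:compact}
For every sequence $\phi^n\in\mc{A}(w)$ there are $\tilde\phi^n\in\mbox{\rm conv}(\phi^n,\phi^{n+1},\dots)$ such that $\Pi\tilde\phi^n$ converges $\mu$-a.e. in $\mb{R}^N$.
\end{lemma}

\begin{proof}
Let the stopping times $T_k$ exhaust the jumps of $M$, and define
\[
\mu'(\Lambda):=\sum_k2^{-k}P\big(T_k\le T,\ (\omega,T_k)\in\Lambda\big).
\]
Put $X^n:=\phi^n\si M$. Apply (A4) successively to the non-negative functions $X^n_t+w_t$ and $X^n_{t-}+w_{t-}$ under $\mu+\mu'$, and to $\phi^n\cdot a$ under $\mu$. Their convex hulls are bounded in measure by Lemma~\ref{lem:bounds}. After passing to convex combinations, we may assume that all three sequences converge a.e. to finite limits.

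It follows that, almost surely, $\phi^n\cdot\Delta M=X^n-X^n_-$ converges at every jump time of $M$. The predictable set of $(\omega,t,x)$ at which $\phi^n_t(\omega)\cdot x$ fails to converge is therefore not charged by the jump measure, and so not by its compensator. Moreover, \eqref{eq:close} gives
\[
\mu\big(|c^{1/2}(\phi^n-\phi^m)|>\epsilon\big)\le\mu\big(|X^n_--X^m_-|>\eta\big)+24\,\eta\,\epsilon^{-2}\E[w].
\]
Let $n,m\to\infty$ and then $\eta\to0$. We see that $c^{1/2}\phi^n$ is Cauchy in $\mu$-measure. Along a subsequence it converges $\mu$-a.e.

For $\mu$-a.e. $(\omega,t)$, the vectors $x$ for which $\phi^n\cdot x$ converges now form a linear space which contains $a$ and the range of $c$, and which carries $\nu$. This space contains the range of $\Pi$.
\end{proof}

The next lemma is a Fatou lemma for stochastic integrals. Its inequality can be strict, since money can be thrown away by trading during an arbitrarily short time.

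\begin{lemma}
\label{lem:fatou}
Let $\phi^n\in\mc{A}(w)$, and let $\phi$ be a $K$-valued predictable process with $\Pi(\phi^n-\phi)\to0$ $\mu$-a.e. Then $\phi\in\mc{A}(w)$, and for each $t$,
\[
(\phi\si S)_t\ge\liminf_n(\phi^n\si S)_t\quad\mbox{a.s.}
\]
\end{lemma}

\begin{proof}
We have $\Phi(\phi^n)\to\Phi(\phi)$ $\mu$-a.e. By Fatou's lemma and Lemma~\ref{lem:bounds}, $\int_0^T\Phi(\phi)\,d\lambda<\infty$ a.s., so $\phi$ is a strategy by (A2). It suffices to prove the inequality for $t=T$. The other cases follow by shortening the horizon, and they imply that $\phi\in\mc{A}(w)$.

After setting all the integrands to zero on a predictable $\mu$-null set, we may assume convergence everywhere. The predictable sets
\[
\Lambda_n:=\{|\Pi(\phi^m-\phi)|\le1\mbox{ for all }m\ge n\}
\]
increase to $\Omega\times[0,T]$. Split the gains as $\phi^n\si S=U^n+R^n$, where
\[
U^n:=(1_{\Lambda_n}\phi^n)\si S,\qquad R^n:=(1_{\Lambda_n^c}\phi^n)\si S.
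\]
With $Y:=\phi\si S$, we have $U^n=1_{\Lambda_n}\si Y+(1_{\Lambda_n}\Pi(\phi^n-\phi))\si S$. By (A3), $U^n\to Y$ uniformly in probability. Passing to a subsequence can only increase the lower limit in the lemma, so we may assume that $U^n\to Y$ uniformly, almost surely.

Fix $r>0$ and set
\[
\sigma:=\inf\{t:w_t>r\}\wedge T,\qquad\tau_n:=\inf\{t:U^n_t>r\}\wedge\sigma.
\]
Before $\tau_n$ we have $R^n\ge-2r$. The processes $U^n$ and $R^n$ never jump together. So if $\tau_n>0$, either $R^n$ does not jump at $\tau_n$ and $R^n_{\tau_n}\ge-2r$, or $U^n$ does not jump and $R^n_{\tau_n}\ge-w_{\tau_n}-r$. Hence the stopped processes $\bar R^n:=R^n_{\cdot\wedge\tau_n}$ satisfy
\[
\bar R^n\ge-\zeta,\qquad\zeta:=2r+w_\sigma\in L^1(P).
\]
Let $R:=\liminf_n\bar R^n_T$ and $G:=\{R>0\}$. We show that $P(G)=0$.

Put $Z_t:=P(G|\mc{F}_t)$ and $Z^m:=Z_0+1_{\Lambda_m}\si Z$, and fix $\eta\in(0,1)$. Let $L^m$ be the process $\eta+Z^m$, stopped at $\inf\{t:|Z^m_t-Z_t|>\eta\}$. Since $Z^m$ and $Z-Z^m$ never jump together, the same reasoning shows that $0\le L^m\le1+2\eta$. By (A3), $L^m_T\to\eta+1_G$ in probability.

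For $n\ge m$ the sets $\Lambda_m$ and $\Lambda_n^c$ are disjoint. Thus $[L^m,\bar R^n]=0$, and
\[
L^m\bar R^n=\bar R^n_-\si L^m+L^m_-\si\bar R^n.
\]
The first term is a local martingale. The second is the integral of a $K$-valued process with respect to $S$. The sum is bounded below by $-3\zeta$, so (A1) gives $\E[L^m_T\bar R^n_T]\le0$. Apply Fatou's lemma as $n\to\infty$, and then as $m\to\infty$, to get $\E[(\eta+1_G)R]\le0$. Therefore $\E[1_GR]\le\eta\E[\zeta]$ for every $\eta$, and $P(G)=0$.

On the event $\{\sup_tY_t<r,\ \sup_tw_t<r\}$ we have $\tau_n=T$ for large $n$, and so $\liminf_n(\phi^n\si S)_T=Y_T+R\le Y_T$. Let $r\to\infty$.
\end{proof}

The seller need not know $\Pi$. The last lemma shows that she can nevertheless realize limits of the form $\Pi H^n$. Conditional expectations with respect to $\mu$ are denoted by $\E_\mu$.

\begin{lemma}
\label{lem:select}
Let $\mc{K}$ be the set of $K$-valued $\Sigma$-measurable processes.
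\begin{enumerate}
\item[(i)] If $H^n\in\mc{K}$ and $\Pi H^n$ converges $\mu$-a.e., then the limit is $\Pi H$ for some $H\in\mc{K}$.
\item[(ii)] Let $\xi$ be predictable with values in $(0,1]$. There is a finite $\Sigma$-measurable process $C\ge0$ such that every $H\in\mc{K}$ has a counterpart $H'\in\mc{K}$ with
\begin{equation}
\label{eq:reduced}
\Pi H'=\Pi H,\qquad|H'|\le C\,\E_\mu\big[\xi|\Pi H'|\,\big|\,\Sigma\big]\qquad\mu\mbox{-a.e.}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The cone $K$ has a finite set of generators. Let $\Gamma$ be an $N\times N$ matrix. By Carath\'eodory's theorem, each $y\in\Gamma K$ is a non-negative combination of linearly independent vectors $\Gamma e$, where $e$ runs through a subset of the generators. In particular, $\Gamma K$ is closed. By taking the first suitable subset in a fixed list, we get a Borel map $(\Gamma,y)\mapsto h(\Gamma,y)\in K$ with
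\[
\Gamma h(\Gamma,y)=y,\qquad|h(\Gamma,y)|\le C(\Gamma)|y|,
\]
where $C(\Gamma)$ is a finite Borel function.

Given $\xi$, take $\Gamma:=\E_\mu[\xi\Pi|\Sigma]$, which is symmetric and positive semidefinite. For any $\Sigma$-measurable $\mb{R}^N$-valued $u$,
\begin{equation}
\label{eq:gamma}
\Gamma u=\E_\mu[\xi\Pi u|\Sigma],\qquad u\cdot\Gamma u=\E_\mu\big[\xi|\Pi u|^2\,\big|\,\Sigma\big].
\end{equation}
For (ii), let $H':=h(\Gamma,\Gamma H)$. The second identity, with $u=H'-H$, gives $\Pi H'=\Pi H$. The first then gives the bound.

For (i), call the limit $\psi$, and choose $\xi:=(1+\sup_n|\Pi H^n|)^{-1}$, which is positive $\mu$-a.e. By dominated convergence, $\Gamma H^n\to y:=\E_\mu[\xi\psi|\Sigma]$ a.e. Hence $y\in\Gamma K$, and we set $H:=h(\Gamma,y)$. Since $\Gamma(H^n-H)\to0$, also $(H^n-H)\cdot\Gamma(H^n-H)\to0$ a.e. Now \eqref{eq:gamma} and the conditional Fatou lemma give $\psi=\Pi H$.
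\end{proof}

\section{The main theorem}
\label{sec:main}

We can now solve problem~\eqref{eq:primal}. The filtration $(\mc{G}_t)$ is arbitrary, and the prices need not be continuous or locally bounded.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass}, the following hold for every claim $B$.
\begin{enumerate}
\item[(i)] If $\pi(B)<\infty$, there is $H\in\mc{H}_{\mc{G}}$ with $\pi(B)+(H\si S)_T\ge B$ a.s.
\item[(ii)] For every clock $\lambda$, we have $\pi(B)\le\sup_{Q\in\mc{M}^\infty(\lambda)}\E_Q[B]$.
\item[(iii)] Every clock has a slower clock $\kappa$, which may depend on $B$, such that
\begin{equation}
\label{eq:duality}
\pi(B)=\sup_{Q\in\mc{M}(\kappa)}\E_Q[B]=\sup_{Q\in\mc{M}^\infty(\kappa)}\E_Q[B].
\end{equation}
The same equalities hold for all clocks slower than $\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a clock $\lambda$ and keep the notation of Section~\ref{sec:lemmas}. The proof has five steps, which we state as claims.

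\medskip
\emph{Claim 1:} Let $\phi^n\in\mc{A}(w)$ and $H^n\in\mc{K}$ satisfy $\int|\phi^n-H^n|\,d\mu\to0$. Then there is a $\Sigma$-measurable $H\in\mc{A}(w)$ with $(H\si S)_T\ge\liminf_n(\phi^n\si S)_T$.

\smallskip
\emph{Proof of Claim 1:} Take $\tilde\phi^n$ from Lemma~\ref{lem:compact}, and form $\tilde H^n$ with the same weights. Along a subsequence, $\tilde\phi^n-\tilde H^n\to0$ $\mu$-a.e. So $\Pi\tilde\phi^n$ and $\Pi\tilde H^n$ have the same limit. By Lemma~\ref{lem:select}(i), this limit is $\Pi H$ with $H\in\mc{K}$. Apply Lemma~\ref{lem:fatou} to $\tilde\phi^n$ and $H$, and note that passing to these convex combinations does not decrease the lower limit of the gains.

\medskip
\emph{Claim 2:} Statement (i) holds.

\smallskip
\emph{Proof of Claim 2:} Let $v_n\downarrow\pi(B)$ and $v_n+(H^n\si S)_T\ge B$ with $H^n\in\mc{H}_{\mc{G}}$. The gains are supermartingales and $B\ge0$, so $H^n\in\mc{A}(v_1)$. Use Claim 1 with $\phi^n=H^n$.

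\medskip
We next introduce the fee. A \emph{test pair} $(\phi,H)$ consists of a bounded strategy $\phi$ with $\E[\sup_t|(\phi\si S)_t|]<\infty$ and a bounded $H\in\mc{K}$. For $n\in\mb{N}$, let
\[
\mc{C}_n:=\Big\{f\in L^1(P): f\le(\phi\si S)_T-n\int_0^T|\phi-H|\,d\lambda\mbox{ for a test pair }(\phi,H)\Big\}.
\]
This is a convex cone. It contains $-L^1_+(P)$, and $\E[f]\le0$ for all $f\in\mc{C}_n$.

\medskip
\emph{Claim 3:} If $Q\sim P$ has a bounded density and $\E_Q[f]\le0$ for all $f\in\mc{C}_n$, then $Q\in\mc{M}^\infty(\lambda)$.

\smallskip
\emph{Proof of Claim 3:} The running supremum of $|S|$ is locally integrable under $P$, hence under $Q$. So $S$ is special under $Q$. Choose increasing stopping times $\tau_k$, a.s. equal to $T$ for large $k$, such that the stopped $M$ is in $\mc{H}^1(P)$, the stopped $M^Q$ is in $\mc{H}^1(Q)$, and the stopped $D^Q$ has $Q$-integrable variation. If $\phi$ is a bounded strategy vanishing after $\tau_k$ and $H\in\mc{K}$ is bounded, then $(\phi,H)$ is a test pair, and
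\begin{equation}
\label{eq:test}
\E_Q[(\phi\si D^Q)_T]\le n\,\E_Q\Big[\int_0^T|\phi-H|\,d\lambda\Big].
\end{equation}

First take $H=0$ and $\phi=\pm e_i1_\Lambda1_{[0,\tau_k]}$, where $e_i$ is the $i$th unit vector, $\Lambda$ is any predictable set, and the minus sign is used only for $i\in I_2$. Since $D^Q$ and $\lambda$ are predictable, this gives property (a) of Definition~\ref{def:dual}. From $S^i_{\tau_k}\ge0$ we get
\[
\E_Q\big[n\lambda_{\tau_k}-D^{Q,i}_{\tau_k}\big]\le\E_Q[S^i_0+n\lambda_T]<\infty.
\]
Hence $D^Q$ has $Q$-integrable variation.

Now take $\phi=H1_{[0,\tau_k]}$ in \eqref{eq:test} and let $k\to\infty$. We obtain
\begin{equation}
\label{eq:polar}
\E_Q[(H\si D^Q)_T]\le0\quad\mbox{for all bounded }H\in\mc{K}.
\end{equation}
The choices $H=\pm e_i1_G1_{(t,u]}$, with $G\in\mc{G}_t$ and the same rule for the signs, give property (b).

\medskip
\emph{Claim 4:} Statement (ii) holds.

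\smallskip
\emph{Proof of Claim 4:} Let $\beta$ be the supremum in (ii), and assume that it is finite. Since $P\in\mc{M}^\infty(\lambda)$, we have $B\in L^1(P)$.

Suppose that $B-\beta$ lies outside the $L^1(P)$-closure of $\mc{C}_n$. By the Hahn--Banach theorem there is a bounded $Z$ with $\E[Zf]\le0$ on $\mc{C}_n$ and $\E[Z(B-\beta)]>0$. Necessarily $Z\ge0$. Adding a small positive constant to $Z$ preserves both inequalities. After normalization, Claim 3 gives $Q\in\mc{M}^\infty(\lambda)$ with $\E_Q[B]>\beta$, which is impossible.

Hence, for each $n$, there are a test pair $(\phi^n,H^n)$ and a random variable $\epsilon_n\ge0$ with $\E[\epsilon_n]\le2^{-n}$ such that
\[
\beta+(\phi^n\si S)_T-n\int_0^T|\phi^n-H^n|\,d\lambda\ge B-\epsilon_n.
\]
Taking expectations gives $\int|\phi^n-H^n|\,d\mu\le(\beta+1)/n$. The supermartingale property gives $\phi^n\in\mc{A}(w)$, where $w:=\beta+\sum_n\epsilon_n$. Since $\epsilon_n\to0$ a.s., Claim 1 yields a $\Sigma$-measurable $H\in\mc{A}(w)$ with $\beta+(H\si S)_T\ge B$. The supermartingale $\beta+H\si S$ is then non-negative, so $H\in\mc{H}_{\mc{G}}$.

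\medskip
\emph{Claim 5:} Let $\kappa$ be a clock, $Q\in\mc{M}(\kappa)$ and $H\in\mc{H}_{\mc{G}}$. If $\int_0^T|H|\,d\kappa$ is bounded, then $\E_Q[(H\si S)_T]\le0$.

\smallskip
\emph{Proof of Claim 5:} Let $n$ be the constant in (a), and let $V:=n\sqrt N\,|H|\si\kappa$, a bounded process. By (a), each process $1_{\{|H|\le k\}}\si(H\si S-V)$ is a $Q$-local supermartingale. By (A1), $H\si S-V$ is a $Q$-supermartingale, so $H\si S$ is special under $Q$. Now (A2) gives
\[
H\si S=H\si M^Q+H\si D^Q,
\]
and $V-H\si D^Q$ is increasing. The $Q$-local martingale $H\si M^Q$ is thus bounded below, and its terminal value has non-positive expectation.

The signed measures $\Lambda\mapsto\E_Q[(1_\Lambda\si D^{Q,i})_T]$ are non-positive on the rectangles generating $\Sigma$, by (b), and they vanish there for $i\in I_2$. The same is then true on all of $\Sigma$, so \eqref{eq:polar} holds. Apply it to $H1_{\{|H|\le k\}}$. Monotone convergence, used separately for $V$ and $V-H\si D^Q$, gives $\E_Q[(H\si D^Q)_T]\le0$.

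\medskip
It remains to deduce (iii). If $\pi(B)=\infty$, it follows from (ii). Otherwise take the optimal $H$ from (i) and set $\kappa:=(1+|H|)^{-1}\si\lambda$. Claim 5 applies to $\kappa$ and to every slower clock, and shows that $\E_Q[B]\le\pi(B)$ for all the corresponding dual measures. The reverse inequality is (ii).
\end{proof}

If $\mc{G}_t=\mc{F}_t$ for all $t$ and $\mc{F}_0$ is trivial, then $\mc{M}(\lambda)$ is the set of all measures as in Assumption~\ref{ass}, whatever the clock. We then recover the classical theorem \cite{FK,Pulido}. For a general subfiltration, (i), (ii) and \eqref{eq:inclusion} show that the capital $\sup_{Q\in\bar{\mc{M}}}\E_Q[B]$, if finite, finances an exact superhedge whenever the unconstrained prices are true $P$-martingales.

\begin{remark}\rm
If \eqref{eq:mixed} is replaced by \eqref{eq:polar} in Definition~\ref{def:dual}, the proof works for any sub-$\sigma$-algebra $\Sigma$ of the predictable $\sigma$-algebra. So the theorem also covers a seller who forgets, for instance one who uses only feedback strategies $h(t,S_{t-})$.

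Furthermore, Claim 1 shows that the convex solid set $\{B\ge0:\pi(B)\le1\}$ is closed in probability. It is bounded in $L^1(P)$ and contains $1$. Hence the abstract utility duality of Kramkov and Schachermayer \cite[Theorems 3.1 and 3.2]{KrS} applies to every subfiltration, under their conditions on the utility function and the value function.
\end{remark}

\begin{remark}\rm
\label{rem:assumption}
Absence of arbitrage for the seller alone cannot replace Assumption~\ref{ass}. Let $T=1$ and $S_t=3+\xi t+\eta t^2$, where $\xi$ and $\eta$ are independent fair signs which are $\mc{F}_0$-measurable. Let $(\mc{G}_t)$ be trivial and forbid short sales. The seller's gains are $\xi\alpha+2\eta\alpha'$, where $\alpha=\int_0^1H_t\,dt$ and $\alpha'=\int_0^1tH_t\,dt$. They have mean zero, so she has no arbitrage. To cover $B=1+\xi$ she needs the capital $1+|1-\alpha|+2\alpha'$. The infimum is $1$, and it is not attained.
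\end{remark}

\section{Strong duality with one dual set for all claims}
\label{sec:strong}

In Theorem~\ref{thm:main}(iii) the clock was chosen after the claim. We now remove this dependence when the seller can observe some clock of the market. Any deterministic clock will do, so the result applies to It\^o semimartingales, to discrete time, and to models that combine the two.

\begin{theorem}
\label{thm:strong}
Let Assumption~\ref{ass} hold, and suppose that there is a $(\mc{G}_t)$-predictable clock $\lambda$. Then there is a slower $(\mc{G}_t)$-predictable clock $\kappa$ such that \eqref{eq:duality} holds for all claims $B$. If $\lambda_t=t$ and the smallest eigenvalue $\gamma_t$ of $c_t$ satisfies $\int_0^T\gamma_t^{-1}dt<\infty$ a.s., one can take $\kappa_t=t$.
\end{theorem}

\begin{proof}
It is enough to find a $\Sigma$-measurable $\rho$ with values in $(0,1]$ such that each $H\in\mc{H}_{\mc{G}}$ has the same gains as some $H'\in\mc{H}_{\mc{G}}$ with
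\begin{equation}
\label{eq:finite}
\int_0^T\rho|H'|\,d\lambda<\infty\quad\mbox{a.s.}
\end{equation}
Indeed, put $\kappa:=\rho\si\lambda$. The finite, c\`adl\`ag, $(\mc{G}_t)$-predictable process $|H'|\si\kappa$ is locally bounded along $(\mc{G}_t)$-stopping times $\tau_k$. The strategies $H'1_{[0,\tau_k]}$ are in $\mc{H}_{\mc{G}}$, and their gains have a common lower bound. Claim 5 and Fatou's lemma give $\E_Q[(H\si S)_T]\le0$ for all $Q\in\mc{M}(\kappa)$. Together with Theorem~\ref{thm:main}(ii), this proves~\eqref{eq:duality}.

In the non-degenerate case, $\int_0^T\gamma_t|H_t|^2dt<\infty$ a.s. The Cauchy--Schwarz inequality then gives \eqref{eq:finite} with $\rho=1$ and $H'=H$.

In the general case, let
\[
\xi:=1\wedge\inf\{\Phi(h):h=\Pi h,\ |h|=1\}.
\]
This is a strictly positive predictable process. Since $\Phi(rh)\ge r\Phi(h)$ for $r\ge1$, we have $\xi|\Pi h|\le1+\Phi(h)$ for all $h$. Take $C$ from Lemma~\ref{lem:select}(ii), and let $\Lambda_k:=\{k-1\le C<k\}\in\Sigma$, $k\ge1$. Let $\mc{R}$ be the set of $\Sigma$-measurable $H\in\mc{A}(1)$ which satisfy the inequality in \eqref{eq:reduced}. Every strategy in $\mc{H}_{\mc{G}}$ has the same gains as a positive multiple of an element of $\mc{R}$.

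We show that, for fixed $k$, the variables $\int_0^T1_{\Lambda_k}|H|\,d\lambda$ are bounded in probability over $H\in\mc{R}$. For $l\in\mb{N}$ put
\[
V:=\big(1_{\Lambda_k}1_{\{|H|\le l\}}|H|\big)\si\lambda,\qquad
W:=\big(1_{\Lambda_k}1_{\{|H|\le l\}}\xi|\Pi H|\big)\si\lambda.
\]
Then $dW\le dV$. The process $V$ is $(\mc{G}_t)$-predictable, because $\lambda$ is. Given $r>0$, let $\theta:=1$ on $\{V\le r\}$ and $\theta:=(r-V_-)^+/\Delta V$ on $\{V>r\}$, with $0/0:=0$. This process is $\Sigma$-measurable, takes values in $[0,1]$, and satisfies $\theta\si V=V\wedge r$. By \eqref{eq:reduced},
\[
\E[V_T\wedge r]=\E[(\theta\si V)_T]\le k\,\E[(\theta\si W)_T]\le k\,\E[W_T\wedge r].
\]
Dividing by $r$ and letting $l\to\infty$, we obtain
\[
P\Big(\int_0^T1_{\Lambda_k}|H|\,d\lambda>r\Big)\le k\,\E\Big[1\wedge\frac1r\int_0^T(1+\Phi(H))\,d\lambda\Big].
\]
By Lemma~\ref{lem:bounds}, the right side tends to zero as $r\to\infty$, uniformly over $H\in\mc{R}$.

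Choose $r_k\ge1$ for which this probability is at most $2^{-k}$ for all $H\in\mc{R}$, and set $\rho:=\sum_k2^{-k}r_k^{-1}1_{\Lambda_k}$. For $H\in\mc{R}$, all the variables $\int_0^T1_{\Lambda_k}|H|\,d\lambda$ are a.s. finite. By the Borel--Cantelli lemma, they are a.s. at most $r_k$ for all large $k$. This proves~\eqref{eq:finite}.
\end{proof}

In the usual diffusion models the clock can be dispensed with, and we obtain the formula of \cite{Dahl} with the $L^p$--$L^q$ pairing used there.

\begin{corollary}
\label{cor:diffusion}
Let $1\le p<\infty$ and $1/p+1/q=1$. Suppose that $S$ is a continuous $P$-martingale with $d\langle S\rangle_t=c_t\,dt$. Suppose also that there are random variables $0<\gamma_1\le\gamma_2$, with $\gamma_2\in L^p(P)$, such that
\[
\gamma_1^2|h|^2\le h\cdot c_th\le\gamma_2^2|h|^2\quad\mbox{for all $t$ and $h$.}
\]
Then, for every subfiltration $(\mc{G}_t)$ and every claim $B$,
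\begin{equation}
\label{eq:dahl}
\pi(B)=\sup\{\E_Q[B]:Q\in\bar{\mc{M}},\ dQ/dP\in L^q(P)\},
\end{equation}
and an optimal hedge exists if this value is finite.
\end{corollary}

\begin{proof}
Existence and the inequality ``$\le$'' follow from Theorem~\ref{thm:main} and \eqref{eq:inclusion}. Let $Q$ be as in \eqref{eq:dahl}. The inequalities of H\"older and Burkholder--Davis--Gundy give a constant $C_Q$ such that
\[
\E_Q|(\psi\si S)_T|\le C_Q\Big\|\gamma_2\Big(\int_0^T|\psi_t|^2dt\Big)^{1/2}\Big\|_{L^p(P)}
\]
for every $S$-integrable $\psi$. Hence $\Lambda\mapsto\E_Q[(1_\Lambda\si S^i)_T]$ is a finite signed measure on $\Sigma$. By \eqref{eq:mixed}, it is non-positive, and it is zero for $i\in I_2$. Dominated approximation by simple functions now gives $\E_Q[(H\si S)_T]\le0$ whenever $H\in\mc{K}$ and $\int_0^T|H_t|^2dt$ is bounded.

If $H\in\mc{H}_{\mc{G}}$, then $\int_0^T|H_t|^2dt<\infty$ a.s., because $\gamma_1>0$. Stop $H$ at the $(\mc{G}_t)$-stopping time at which $\int_0^\cdot|H_t|^2dt$ reaches $k$, and let $k\to\infty$. Fatou's lemma gives $\E_Q[(H\si S)_T]\le0$, and so $\E_Q[B]\le\pi(B)$.
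\end{proof}

In the Black--Scholes model with volatility $\sigma>0$, one can take $\gamma_1=\sigma\min_tS_t$, $\gamma_2=\sigma\max_tS_t$ and any $p$. We close by showing that \eqref{eq:dahl} does not extend to all semimartingales, and that the clock in Theorem~\ref{thm:strong} may really have to be slowed down.

\begin{example}\rm
\label{ex}
Let $T=N=1$ and let $(\mc{G}_t)$ be trivial. Short sales may be either allowed or forbidden. We construct a $P$-martingale $S$ with values in $[\frac12,\frac32]$, a measure $Q$ with $\frac12\le dQ/dP\le2$ and $\E_Q[S_t]=1$ for all $t$, and a bounded claim $B$ such that
\[
\pi(B)<\E_Q[B].
\]
The expected gains of a sequence of bets will form a conditionally convergent series. Its sum is positive when the bets are taken in the order in which they are played. It is zero when they are grouped by calendar date.

\smallskip
\emph{The series.} Let $x_1:=\frac12$, and $x_i:=2^{-k}$ for $2^k\le i<2^{k+1}$, $k\ge1$. For $k\ge0$, let $\mc{N}_k$ consist of the odd integers in $[2^k,2^{k+1})$ and the even integers in $[2^{k+1},2^{k+2})$. These finite sets partition $\{1,2,\dots\}$. The sequence $(x_i)$ decreases to zero, and
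\begin{equation}
\label{eq:series}
\sum_{i=1}^\infty(-1)^{i+1}x_i=\frac12,\qquad\sum_{i\in\mc{N}_k}(-1)^{i+1}x_i=0,\qquad\sum_{i\in\mc{N}_k}x_i=1.
\end{equation}

\emph{The bets.} Let $U$ and $J$ be independent under $P$, with $U$ uniform on $(0,1)$ and $P(J=i)=2^{-i}$, $i\ge1$. Put
\[
b_i:=2-4^{-i},\qquad d_i:=2^ib_ix_i\big(1_{\{J>i\}}-1_{\{J=i\}}\big).
\]
The partial sums $Y_m:=d_1+\dots+d_m$ form a martingale. They are non-negative before $J$ and constant from $J$ on. On $\{J=m\}$,
\[
Y_m\ge x_m\Big(\sum_{i<m}2^ib_i-2^{m+1}\Big)\ge-5x_m>-3.
\]
Moreover, $\E[Y_m1_{\{J>m\}}]=\sum_{i\le m}2^{i-m}b_ix_i\to0$. Hence $\E[Y_\infty]=0$, and $(Y_m)$ is uniformly integrable.

Let $dQ/dP$ equal $\frac12$ if $J$ is odd and $2$ if $J$ is even. This defines a probability measure, under which $U$ is still uniform and independent of $J$. We have $Q(J>i)=\frac32\,2^{-i}$ for odd $i$ and $Q(J>i)=2^{-i}$ for even $i$. Therefore $\E_Q[d_i]=(-1)^{i+1}b_ix_i$.

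\smallskip
\emph{The dates.} Choose positive integers $l_0<l_1<\cdots$ such that $\exp(2^{1-l_k})<b_{i+1}/b_i$ for all $i\in\mc{N}_k$. The grids
\[
\mb{T}_k:=\{\exp(m2^{-l_k}):m\mbox{ is an odd integer}\}
\]
are disjoint. For $i\in\mc{N}_k$, let $\theta_i$ be the least point of $\mb{T}_k$ which is at least $b_iU$. Then $\theta_i<b_{i+1}U\le\theta_{i+1}$, so the bets are played in their natural order. For $t\in(0,1]$, let $t_k$ be the largest point of $\mb{T}_k$ not exceeding $t$. Then $\{\theta_i\le t\}=\{U\le t_k/b_i\}$, and so
\begin{equation}
\label{eq:bet}
\E_Q[d_i1_{\{\theta_i\le t\}}]=(-1)^{i+1}x_it_k,\qquad i\in\mc{N}_k.
\end{equation}

\emph{The market.} Let $(\mc{F}_t)$ be the augmented filtration generated by $U$ and the processes $d_i1_{\{\theta_i\le t\}}$, with $J$ revealed at time $1$. For $t\in\mb{T}_k\cap(0,1]$, choose numbers $g(t)>0$ so small that the masses $g(t)\max_{i\in\mc{N}_k}\|d_i\|_\infty$ add up to at most $\frac12$ over all $t$ and $k$. Define
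\[
S_t:=1+\sum_ig(\theta_i)\,d_i1_{\{\theta_i\le t\}},\qquad t\in[0,1].
\]
Given $U$, the dates are deterministic and increasing. Thus $S$ is a $P$-martingale with values in $[\frac12,\frac32]$. At a date $t\in\mb{T}_k$, only bets from $\mc{N}_k$ can be played. By \eqref{eq:bet} and the second identity in \eqref{eq:series}, $\E_Q[\Delta S_t]=0$. Dominated convergence gives $\E_Q[S_t]=1$ for all $t$, so $Q\in\bar{\mc{M}}$.

\smallskip
\emph{The hedge.} Let $H_t:=1/g(t)$ on the grids and $H_t:=0$ elsewhere. This process is deterministic and non-negative. It is $S$-integrable, since each path of $S$ is piecewise constant with finitely many jumps. Its gains are
\[
(H\si S)_t=\sum_id_i1_{\{\theta_i\le t\}}\ge-3,
\]
so $H\in\mc{H}_{\mc{G}}$. The terminal gain is the uniformly integrable martingale $(Y_m)$, stopped at an independent index. Its $Q$-expectation is therefore the sum of \eqref{eq:bet} at $t=1$, in the natural order of the indices. At $t=1$ we have $t_k=\exp(-2^{-l_k})$, and $\sum_k(1-t_k)<\infty$. The effect of replacing $t_k$ by $1$ is thus an absolutely convergent series, which we may regroup. By \eqref{eq:series},
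\[
\E_Q[(H\si S)_1]=\frac12-\sum_k(1-t_k)\sum_{i\in\mc{N}_k}(-1)^{i+1}x_i=\frac12.
\]
For large $r$, the bounded claim $B:=(3+(H\si S)_1)\wedge r$ satisfies $\pi(B)\le3<\E_Q[B]$.

The masses used to choose $g$ define a deterministic clock $\lambda$ with $|\Delta S|\le\Delta\lambda$, and $Q\in\mc{M}^\infty(\lambda)$. So \eqref{eq:duality} fails for this clock. Finally, every strategy of the seller which trades at finitely many dates has zero expected gain under $Q$. Such strategies cannot approach the price $\pi(B)$, even if a shortfall tending to zero in $L^1(P)$ is allowed.
\end{example}

\section{Conclusions}
\label{sec:conclusions}

If non-negative semimartingale prices admit a pricing measure under full information, then a seller with any smaller filtration and any short selling prohibitions has an optimal superhedge for each claim of finite price. Her price is given by Theorem~\ref{thm:main} in general, by a single dual set when she observes a clock, and by the discrete time formula in the diffusion models of Corollary~\ref{cor:diffusion}. Example~\ref{ex} shows why the general formula has to be different.

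Two questions remain. We do not know whether one clock can serve all claims when no clock is $(\mc{G}_t)$-predictable. Also, our results do not cover markets in which a fully informed trader has an arbitrage but the seller has none. By Remark~\ref{rem:assumption}, optimal hedges need not exist there.

\appendix

\section{Stochastic integrals and convex combinations}
\label{sec:appendix}

We use the following standard results.

\begin{enumerate}
\item[(A1)] Let $X$ be a semimartingale with $X_0=0$. Suppose that there are predictable sets $\Lambda_k\uparrow\Omega\times[0,T]$ such that each $1_{\Lambda_k}\si X$ is a local supermartingale. If $X$ is bounded below by a martingale, then $X$ is a supermartingale \cite[Proposition 3.1]{Kallsen}. An integrable random variable also serves as a lower bound, by conditioning. Under $P$, the first hypothesis holds for the sum of a local martingale and the gains of any strategy $\phi$, with $\Lambda_k=\{|\phi|\le k\}$.

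\item[(A2)] Let $X=X_0+M+D$ be the canonical decomposition of a special semimartingale, and let $\phi$ be $X$-integrable. If $\phi\si X$ is special, then $\phi$ is integrable with respect to $M$ in the local martingale sense and with respect to $D$ in the Stieltjes sense, and $\phi\si M+\phi\si D$ is the canonical decomposition of $\phi\si X$ \cite[Proposition 2]{Jacod}. For $X=S$ under $P$, a predictable $\phi$ has these two integrability properties if and only if $\int_0^T\Phi(\phi)\,d\lambda<\infty$ a.s., and it is then $S$-integrable. See \cite[Sections II.1 and III.6]{JS}.

\item[(A3)] If $X$ is a semimartingale and the predictable processes $\psi^n$ are uniformly bounded and tend to zero pointwise, then $\sup_t|(\psi^n\si X)_t|\to0$ in probability \cite[I.4.31]{JS}.

\item[(A4)] Let $f_n$ be non-negative measurable functions on a finite measure space, whose convex hull is bounded in measure. Then there are $\tilde f_n\in\mbox{\rm conv}(f_n,f_{n+1},\dots)$ which converge a.e. to a finite limit \cite[Lemma A1.1]{DS94}. Further convex combinations of this form have the same limit.
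\end{enumerate}

\begin{thebibliography}{99}

\bibitem{ALS} B. Acciaio, M. Larsson and W. Schachermayer. The space of outcomes of semi-static trading strategies need not be closed. \emph{Finance Stoch.} 21 (2017).

\bibitem{BMP} F. Biagini, A. Mazzon and A.-P. Perkki\"o. Optional projection under equivalent local martingale measures. arXiv:2003.09940.

\bibitem{BM} L. Boccardo and F. Murat. Almost everywhere convergence of the gradients of solutions to elliptic and parabolic equations. \emph{Nonlinear Anal.} 19 (1992).

\bibitem{CKT} C. Cuchiero, I. Klein and J. Teichmann. A fundamental theorem of asset pricing for continuous time large financial markets in a two filtration setting. \emph{Theory Probab. Appl.} 65 (2020). Theorem numbers refer to arXiv:1705.02087.

\bibitem{CS} C. Czichowsky and M. Schweizer. Closedness in the semimartingale topology for spaces of stochastic integrals with constrained integrands. \emph{S\'eminaire de Probabilit\'es XLIII}, Springer, 2011.

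\bibitem{Dahl} K. R. Dahl. A convex duality approach for pricing contingent claims under partial information and short selling constraints. arXiv version, February 2019.

\bibitem{DS94} F. Delbaen and W. Schachermayer. A general version of the fundamental theorem of asset pricing. \emph{Math. Ann.} 300 (1994).

\bibitem{DS99} F. Delbaen and W. Schachermayer. A compactness principle for bounded sequences of martingales with applications. \emph{Seminar on Stochastic Analysis, Random Fields and Applications}, Progr. Probab. 45, Birkh\"auser, 1999.

\bibitem{DZ} Y. Dolinsky and J. Zouari. Market delay and $G$-expectations. \emph{Stochastic Process. Appl.} 130 (2020).

\bibitem{EKQ} N. El Karoui and M.-C. Quenez. Dynamic programming and pricing of contingent claims in an incomplete market. \emph{SIAM J. Control Optim.} 33 (1995).

\bibitem{FK} H. F\"ollmer and D. Kramkov. Optional decompositions under constraints. \emph{Probab. Theory Related Fields} 109 (1997).

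\bibitem{FP} H. F\"ollmer and P. Protter. Local martingales and filtration shrinkage. \emph{ESAIM Probab. Stat.} 15 (2011).

\bibitem{Jacod} J. Jacod. Int\'egrales stochastiques par rapport \`a une semimartingale vectorielle et changements de filtration. \emph{S\'eminaire de Probabilit\'es XIV}, Springer, 1980.

\bibitem{JS} J. Jacod and A. N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer, 2003.

\bibitem{KS} Yu. Kabanov and C. Stricker. The Dalang--Morton--Willinger theorem under delayed and restricted information. \emph{S\'eminaire de Probabilit\'es XXXIX}, Springer, 2006.

\bibitem{Kallsen} J. Kallsen. $\sigma$-localization and $\sigma$-martingales. \emph{Theory Probab. Appl.} 48 (2004).

\bibitem{Kramkov} D. Kramkov. Optional decomposition of supermartingales and hedging contingent claims in incomplete security markets. \emph{Probab. Theory Related Fields} 105 (1996).

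\bibitem{KrS} D. Kramkov and W. Schachermayer. The asymptotic elasticity of utility functions and optimal investment in incomplete markets. \emph{Ann. Appl. Probab.} 9 (1999).

\bibitem{Peng} S. Peng. Monotonic limit theorem of BSDE and nonlinear decomposition theorem of Doob--Meyer's type. \emph{Probab. Theory Related Fields} 113 (1999).

\bibitem{PP} T. Pennanen and A.-P. Perkki\"o. Stochastic programs without duality gaps. \emph{Math. Program.} 136 (2012).

\bibitem{Pulido} S. Pulido. The fundamental theorem of asset pricing, the hedging problem and maximal claims in financial markets with short sales prohibitions. \emph{Ann. Appl. Probab.} 24 (2014).

\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets. Nonanticipativity and $L^1$-martingales in stochastic optimization problems. \emph{Math. Programming Stud.} 6 (1976).

\bibitem{Schwab} L. D. Schwab. Market completeness and optional projections under restricted information. arXiv:2609.28463.

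\bibitem{Schweizer} M. Schweizer. Risk-minimizing hedging strategies under restricted information. \emph{Math. Finance} 4 (1994).

\end{thebibliography}

\end{document}
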